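# Tracking a fault line on a slightly strained lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth fault line can be located much more accurately from a Poisson design than from a square lattice with the same number $\nu$ of points per unit area. We ask how far the lattice must be deformed to remove the difference. Consider closed fault lines of Hölder smoothness $\beta>1$, a jump bounded away from zero, and Normal errors. We show that the minimax Hausdorff risk, for the best deformation that changes no distance by more than a fraction $\eta\le\frac12$, is of exact order
$$\min\big[\nu^{-1/2},\ \max\{(\eta\sqrt\nu)^{-\beta},\ (\log\nu/\nu)^{\beta/(\beta+1)}\}\big].$$
Thus for bounded curvature ($\beta=2$), a strain of order $\nu^{-1/6}(\log\nu)^{-1/3}$ is necessary and sufficient for the Poisson rate. The effect of also limiting the second derivatives of the deformation is found exactly. The rates are attained by a tracking estimator on a lattice carrying a long, slightly randomized sinusoidal ripple.

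*Key words and phrases.* Boundary estimation, Diophantine approximation, edge detection, jiggled grid, minimax rate, spatial design.

## 1. Introduction

The accuracy with which a fault line can be estimated depends on the arrangement of the design points as well as on their number. For boundaries of smoothness $\beta>1$, Korostelev and Tsybakov (1993) showed that random and jittered designs allow the rate $\nu^{-\beta/(\beta+1)}$, with a logarithmic factor for uniform error, while a square lattice allows only $\nu^{-1/2}$. See also Mammen and Tsybakov (1995). The arithmetic of the lattice case was studied by Hall and Raimondo (1997, 1998).

Hall and Rau (2000) introduced an estimator that follows a fault line of bounded curvature across the plane. It achieves any rate slower than $\nu^{-1/2}$ on a lattice, and any rate slower than $\nu^{-2/3}(\log\nu)^{4/3}$ on a Poisson design. They noted that a jiggled grid behaves like the latter. Tracking was developed further by Hall, Peng and Rau (2001) and Hall, Qiu and Rau (2008).

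These results do not say how much jiggling is needed. Independent jiggling changes the distances between neighbors by factors of order 1, and so destroys the local regularity for which lattices are chosen. We measure a deformation by its *strain*, the largest relative change that it makes in any distance, and find the best rate available at each strain.

For bounded curvature there are three regimes. A strain $\eta=O(\nu^{-1/4})$ does not improve the lattice rate. Above that level the best rate is $(\nu\eta^2)^{-1}$. Once $\eta$ reaches $\nu^{-1/6}(\log\nu)^{-1/3}$, the best rate is $(\log\nu/\nu)^{2/3}$, which under Normal noise no design of $O(\nu)$ points fixed in advance can improve. A design can therefore be rate optimal although all its interpoint distances are asymptotic to those of a square lattice. We know of no earlier design with this property, and of no earlier treatment of the intermediate regime.

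The main step is to place about $\log\nu$ points of the deformed lattice in every long, thin strip of area about $\nu^{-1}\log\nu$, including strips that follow polynomial curves. The closest work concerns dense forests, which are point sets that come near every long line segment. Peres built one from sheared lattices, using Diophantine approximation [see Bishop (2011)]. Unions of lattices were studied further by Adiceam, Solomon and Weiss (2022) and Shirandami (2023), and Alon (2018) gave a uniformly discrete random construction. Those papers treat straight strips at all scales, with no constraint on strain. We work at one scale, with curved strips and a single, almost undistorted lattice.

Two devices in our proof are borrowed. Sorting arcs by rational approximations to their slope is standard in lattice point theory [Huxley (1996)]. The second-moment calculation is of the kind used by Córdoba (1977) for the Kakeya problem.

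Section 2 describes the design and the estimator. Section 3 states the results, and Section 4 gives the proofs.

## 2. Methodology

A *warp* is a $C^1$ diffeomorphism $\Phi$ of the plane. We measure its size in three ways.

- Its *strain* is the least $\eta$ such that $(1-\eta)\|p-q\|\le\|\Phi(p)-\Phi(q)\|\le(1+\eta)\|p-q\|$ for all $p,q$.
- Its *bending* is the Lipschitz constant of its Jacobian matrix.
- Its *displacement* is $\sup_p\|\Phi(p)-p\|$.

The design points $(X_i,Y_i)$ are the points of $\Phi(\nu^{-1/2}\mathbb Z^2)$. At those lying in $\mathscr R=[-1,1]^2$ we observe
$$Z_i=f(X_i,Y_i)+\varepsilon_i,$$
where $f$ has a fault along a curve $\mathscr C$. The statistician chooses $\Phi$ before seeing any response.

First we construct the warp. Fix an integer $D\ge1$ and an amplitude $b\in(\frac12,1)$. Given a bandwidth $h$, put
$$\ell=\frac{h}{100(D+3)},\qquad L=\ell\sqrt\nu,\qquad\Lambda=\log L.$$
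Let $\phi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_i\phi(t-i)=1$ and $\phi\ge\frac12$ on $[-\frac12,\frac12]$. Let $U_i$ and $V_i$, for $i\in\mathbb Z$, be independent and uniform on $[-1,1]$ and $[-\frac14,\frac14]$, respectively. The profile of the ripple is
$$u(t)=b\sin2\pi t+w(t),\qquad w(t)=\Lambda^{-7}\sum_i\phi(\Lambda^3t-i)\{U_i+V_i(\Lambda^3t-i)\}.\tag{2.1}$$
The functions $w,w',w''$ are uniformly $O(1/\Lambda)$.

We move points vertically in one part of the plane and horizontally in another. Call the rectangles
$$[6i,\,6i+1]\times[100k+50i,\ 100k+50i+94],\qquad i,k\in\mathbb Z,$$
*bricks*. Let $\chi$ be a smooth, doubly periodic function with values in $[0,1]$, equal to 1 within $\frac14$ of a brick and to 0 further than $\frac12$ from all bricks. Writing $\chi_h=\chi(100x/h,100y/h)$, define
$$\Phi_h(x,y)=(x,y)+\nu^{-1/2}\big[\chi_h\,(0,u(x/\ell))+(1-\chi_h)\,(u(y/\ell),0)\big].\tag{2.2}$$

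Next we define the estimator. Let $B_1$ be a constant, specified in Section 3, and put $\delta=\{B_1(2D+2)^\beta+1\}h^\beta$. A *probe* is an arc
$$y=P(x)=\sum_{k=0}^Dc_k(x-x_0)^k,\qquad|x-x_0|\le(2D+2)h,$$
or such an arc with the axes interchanged. Here $x_0$ and the $c_k$ are multiples of $\nu^{-1}$, with $|x_0|,|c_0|\le\frac34$, $|c_1|\le\frac32$, and $|c_k|\le B_1+1$ for $k\ge2$. The *center* of the probe is $(x_0,c_0)$.

For $0\le k\le D$, the $k$th *gate* of the probe is the pair of strips
$$\{(x,y):\ 2kh\le x-x_0\le(2k+1)h,\quad\delta\le\pm(y-P(x))\le2\delta\}.\tag{2.3}$$
The contrast at a gate is the absolute difference between the mean responses in its two strips, or zero if either is empty. The *score* of a probe is the least of its $D+1$ contrasts.

Start with a probe of highest score, and orient it arbitrarily. If a point within $h/8$ of $\mathscr C$ is known, this first search may be confined to probes centered within $h/4$ of that point. Suppose the current probe has center $Q_k$ and unit tangent $\omega_k$ there. Take as the next probe one of highest score among those centered within $h/4$ of $Q_k+h\omega_k$, oriented so that $\omega_k\cdot\omega_{k+1}\ge0$.

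Stop at the first $k\ge10$ with $\|Q_k-Q_0\|\le2h$. Stop also if there is no candidate, or after $h^{-2}$ steps. The estimator $\widehat{\mathscr C}$ is the union of the selected probes.

## 3. Theoretical properties

Fix $\beta>1$ and $B\ge1$, and let $D=\lceil\beta\rceil-1$. Our conditions $(\mathrm C_{\rm rs})$ on the response surface are as follows.

- $\mathscr C$ is a simple closed curve in $[-\frac12,\frac12]^2$, of length $l\in[B^{-1},B]$.
- The first $D$ derivatives of its arc-length parametrization $z(s)$ are bounded by $B$, and the $D$th is $(\beta-D)$-Hölder with constant $B$.
- The distance along $\mathscr C$ between any two of its points is at most $B$ times their Euclidean distance.
- $f=f_1$ inside $\mathscr C$ and $f=f_0$ elsewhere, where $f_0,f_1$ are $B$-Lipschitz on $\mathscr R$ and $|f_1-f_0|\ge B^{-1}$ on $\mathscr C$.

These conditions give the following local description, uniformly as $h\to0$. The part of $\mathscr C$ in a disc of radius $O(h)$ lies on a single arc of length $O(h)$, along which the tangent turns by $o(1)$. If $|dy/dx|\le3$ somewhere on this arc, then the arc, prolonged by any fixed multiple of $h$, is a graph $y=g(x)$. By the inverse function theorem there is $B_1=B_1(\beta,B)$ that bounds the first $D$ derivatives of $g$, and for which the Taylor polynomial of degree $D$ at $x_0$ has error at most $B_1|x-x_0|^\beta$. This is the constant used in Section 2.

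We assume the errors are independent and identically distributed, with mean zero and a moment generating function finite near the origin. Call this $(\mathrm C_{\rm err})$.

Let $d_H$ denote Hausdorff distance, and define
$$R_\nu(\eta,\tau)=\inf_\Phi\ \inf_{\widetilde{\mathscr C}}\ \sup_f\ E\,d_H(\widetilde{\mathscr C},\mathscr C).$$
Here $\Phi$ ranges over warps with strain at most $\eta$ and bending at most $\tau$, $\widetilde{\mathscr C}$ over all compact-set-valued estimators, and $f$ over surfaces satisfying $(\mathrm C_{\rm rs})$. With $1/0=\infty$, put
$$h_0=\max\{(\eta\sqrt\nu)^{-1},(\tau\sqrt\nu)^{-1/2}\},\qquad h_1=(\log\nu/\nu)^{1/(\beta+1)},$$
$$\rho=\min\{\nu^{-1/2},\ \max(h_0,h_1)^\beta\}.$$

**Theorem 1.** *Let $\beta>1$, let $B$ exceed a constant depending only on $\beta$, and let the errors be Normal $N(0,\sigma^2)$ with $\sigma>0$ fixed. There is a constant $C$ such that, for all sufficiently large $\nu$, all $0\le\eta\le\frac12$ and all $0\le\tau\le\infty$,*
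$$C^{-1}\rho\le R_\nu(\eta,\tau)\le C\rho.$$
*The upper bound requires only $(\mathrm C_{\rm err})$. For each fixed $a>\frac12$ it is attained, with $C$ depending on $a$, by a warp of displacement at most $a\nu^{-1/2}$. For each fixed $a<\frac12$, every warp of displacement at most $a\nu^{-1/2}$ has minimax risk at least a constant multiple of $\nu^{-1/2}$.*

**Corollary.** *Assume the conditions of Theorem 1.*

(i) *For $\beta=2$, we have $R_\nu(\eta,\tau)=O\{(\log\nu/\nu)^{2/3}\}$ if and only if, for some $c>0$ and all large $\nu$,*
$$\eta\ge c\,\nu^{-1/6}(\log\nu)^{-1/3}\quad\text{and}\quad\tau\ge c\,\nu^{1/6}(\log\nu)^{-2/3}.$$

(ii) *Warps with strain at most $\frac12$ and bounded bending can improve the rate $\nu^{-1/2}$ if and only if $\beta>2$. They can attain the rate $h_1^\beta$ if and only if $\beta\ge3$.*

The upper bound combines a property of the design with a property of the estimator.

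**Theorem 2.** *Fix $D\ge1$, $b\in(\frac12,1)$, $\zeta\in(0,\frac12)$ and $K\ge1$. There are constants $C_1,C_2$ such that the following holds for large $\nu$ and $\nu^{-1/2+\zeta}\le h\le1$. The warp $\Phi_h$ has strain at most $C_1/(h\sqrt\nu)$, bending at most $C_1/(h^2\sqrt\nu)$ and displacement at most $\{b+o(1)\}\nu^{-1/2}$. With probability at least $1-\nu^{-1}$, it places at least $K\log\nu$ lattice points in every strip*
$$\{(x,y):\ x_0\le x\le x_0+h,\quad|y-P(x)|\le C_2\log\nu/(\nu h)\},$$
*and in every such strip with the axes interchanged. Here $|x_0|\le1$, and $P$ is any polynomial of degree at most $D$, with coefficients bounded by $K$ and $|P'|\le2$ on $[x_0,x_0+h]$.*

Say that a design satisfies $(\mathrm C_{\rm des})$ if each strip (2.3) of each probe contains at least $K_1\log\nu$ design points. Here $K_1$ is a sufficiently large constant, depending on $\beta$, $B$ and the error distribution.

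**Theorem 3.** *Assume $(\mathrm C_{\rm rs})$, $(\mathrm C_{\rm err})$ and $(\mathrm C_{\rm des})$, and let $h_1\le h\le\nu^{-1/(2\beta)}$. For large $\nu$, with probability at least $1-\nu^{-2}$, we have $d_H(\widehat{\mathscr C},\mathscr C)\le Ch^\beta$ and the algorithm stops after $O(h^{-1})$ steps. On the same event, every step after the first uses only responses within $O(h)$ of $\mathscr C$. The constants are uniform in $f$.*

**Remark 3.1** (The Poisson rate). By Chernoff's inequality, a Poisson design satisfies $(\mathrm C_{\rm des})$ with probability at least $1-\nu^{-1}$ when $h$ is a large multiple of $h_1$. The lower bound $h_1^\beta$ in Section 4.4 applies to every design of $O(\nu)$ points. Thus $h_1^\beta$ is the exact rate for a Poisson design. For $\beta=2$ it has a smaller logarithmic factor than the rate of Hall and Rau (2000), whose Remark 3.2 anticipates such an improvement.

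**Remark 3.2** (A nonrandom warp). Let $\beta=2$. Whenever $\rho\ge\nu^{-5/8}$, the upper bound of Theorem 1 is attained with $w\equiv0$ in (2.1), that is, with a pure sine profile. This is proved at the end of Section 4.2. We do not know whether the pure profile reaches the Poisson rate.

**Remark 3.3** (Straight faults). Take $D=1$ and $h=1$ in Theorem 2. A strain of order $\nu^{-1/2}$ then puts design points in every straight strip of the stated form, whose width is of order $\nu^{-1}\log\nu$. This removes the empty corridors of width $\nu^{-1/2}$ responsible for the slow rate at rational slopes in Hall and Raimondo (1997).

**Remark 3.4** (Scope). Theorem 1 concerns the best warp of a given size. A linear warp leaves the rate at $\nu^{-1/2}$. Also, Theorem 2 bounds counts only from below, and a strip tangent to a row may contain far more points than its area suggests. For this reason our estimator averages each strip separately. We make no claim about least-squares tracking on these designs.

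## 4. Proofs of the theorems

### 4.1. Outline of the argument

The rows of a lattice are separated by empty corridors of width $\nu^{-1/2}$. A warp needs a distance of order $h_0$ to depart from an affine map by that much. Straight corridors of length about $h_0$ therefore survive, and can hide a bump of height $\min(\nu^{-1/2},h_0^\beta)$. This gives the new part of the lower bound.

For the upper bound, measure length in lattice spacings. A curve $y=P(x)$ passes near a rippled lattice point in column $j$ when $P(j)-u(j/L)$ is near an integer. The sine term ensures that the slope of this difference varies.

If the slope stays very close to one fraction $p/q$, the curve crosses the rows of that direction slowly, and collects enough points whatever $w$ may be. An amplitude $b>\frac12$ forces a crossing even when $q=1$.

Otherwise we find many columns in which the curve comes within about $\Lambda^{-7}$ of a point. The term $w$ is just large enough to turn some of these near misses into hits. The columns are spread well enough for a second-moment argument, and $w$ varies quickly enough to give many independent trials.

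Below, $c$ and $C$ denote positive constants that may change from line to line.

### 4.2. Proof of Theorem 2

Write $\langle t\rangle$ for the distance from $t$ to the nearest integer. Fractions $p/q$ are in lowest terms, with $q\ge1$.

**Lemma 1.** *Let $v$ be continuously differentiable on a compact interval $I$, with $|v'|\le\gamma$ and oscillation $\Omega=\max v-\min v\ge1/q$. Suppose $q\gamma\le\Delta\le\gamma|I|$ and $\Delta<\frac12$. Then at least $\Omega\Delta/(4\gamma)$ integers $j\in I$ satisfy $\langle pj/q+v(j)\rangle\le\Delta$.*

*Proof.* The function $v$ takes at least $\lfloor q\Omega\rfloor\ge q\Omega/2$ values $m/q$ with $m\in\mathbb Z$. For each, choose a subinterval of $I$ of length $\Delta/\gamma$ containing a point where $v=m/q$. It contains at least $\Delta/(2q\gamma)$ integers $j$ with $pj+m\equiv0\pmod q$, and each of these satisfies the inequality. If one $j$ arises from both $m$ and $m'$, then $(m-m')/q$ is an integer of modulus at most $2\Delta<1$, so $m=m'$. ∎

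Now let $I_0$ be a compact interval of length $(D+2)L$, and let $P$ be a polynomial of degree at most $D$. Put
$$F(x)=P(x)-b\sin(2\pi x/L),\qquad\lambda=\sup_{I_0}|F''|.$$

**Lemma 2.** *There are positive constants $c,c_*,\kappa$, depending only on $D$, with the following property. If $L$ is large and the integer $n\ge5$ satisfies $\lambda n^3\le\kappa^2/4$, then* (A) *or* (B) *holds.*

(A) *There is a set $S$ of at least $cL/n$ integers in $I_0$, pairwise more than $n$ apart, at which $\langle F(j)\rangle\le2/n$.*

(B) *For some $p/q$ with $q\le n$, the function $v(x)=F(x)-px/q$ satisfies*
$$c/L\le\gamma:=\sup_{I_0}|v'|\le1/(qn).$$
*Moreover, $|v'|\ge\gamma/2$ on a subinterval $I$ of length $c_*L$, and the oscillation of $v$ on $I_0$ is at least $2b$.*

*Proof.* Consider the space of functions on $[0,D+2]$ spanned by $1,t,\dots,t^D$, $\sin2\pi t$ and $\cos2\pi t$. All norms on it are equivalent. Hence each member $G$ satisfies $\sup|G'|\le C\sup|G|$, and so $|G|\ge\frac12\sup|G|$ on some interval of fixed length $c_*$. Also, $\sup|G|$ is at least a constant multiple of the amplitude of the trigonometric part of $G$.

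After rescaling, $L^2F''$ lies in this space. Thus $\lambda\ge c/L^2$, which implies $n=O(L^{2/3})$. Further, $|F''|\ge\lambda/2$ on an interval $I_1\subset I_0$ of length $c_*L$. The interval $J=F'(I_1)$ has length at least $c_*\lambda L/2$.

Put $\kappa=\{8+32(D+2)/c_*\}^{-1}$. For $q\le n$, call the interval $|\theta-p/q|<\kappa/(qn)$ *resonant*. The larger intervals $|\theta-p/q|<1/(2qn)$ are disjoint, because distinct fractions differ by at least
$$\frac1{qq'}\ge\frac1{2qn}+\frac1{2q'n}.$$

Suppose first that every resonant interval meeting $J$ has length at most $|J|/8$. At most two of the larger intervals meet $J$ without being contained in it. The resonant part of $J$ therefore has measure at most $(2\kappa+\frac14)|J|\le|J|/2$. So $F'(x)$ is nonresonant on a subset of $I_1$ of measure at least $|J|/(2\lambda)\ge c_*L/4$.

For $x$ in this subset, Dirichlet's theorem gives $p/q$ with $q\le n$ and
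$$\kappa/(qn)\le|F'(x)-p/q|\le1/(qn).$$
On a subinterval of $I_0$ of length $2n/\kappa$ containing $x$, the slope $F'$ varies by at most $2n\lambda/\kappa\le\kappa/(2qn)$. There the function $v(t)=F(t)-pt/q$ satisfies $\kappa/(2qn)\le|v'|\le2/(qn)$, and so has oscillation at least $1/q$. Lemma 1, with $\Delta=2/n$, gives an integer $j\in I_0$ within $2n/\kappa$ of $x$ such that $\langle F(j)\rangle\le2/n$. A maximal set of such integers with gaps exceeding $n$ has at least $cL/n$ members. This is (A).

Otherwise some resonant interval meeting $J$ has $2\kappa/(qn)>c_*\lambda L/16$. For its fraction $p/q$,
$$\gamma\le\kappa/(qn)+(D+2)\lambda L\le1/(qn).$$
The first paragraph of the proof, applied to $Lv'$, gives $\gamma\ge c/L$ and the interval $I$.

Finally, suppose $v$ had oscillation less than $2b$. Then some polynomial of degree at most $D$ would differ from $b\sin(2\pi x/L)$ by less than $b$ throughout $I_0$. It would alternate strictly in sign at $D+2$ consecutive extrema of the sine, which is impossible. This proves (B). ∎

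**Proposition.** *There is $c>0$, depending only on $D$ and $b$, such that the following holds for large $L$. Suppose $|P''|\le L^{-1/2}$ on $I_0$ and $\Lambda\le M\le\Lambda^2$. Then with probability at least $1-e^{-cM}$, at least $cM$ integers $j\in I_0$ satisfy*
$$\langle P(j)-u(j/L)\rangle\le M/L.\tag{4.1}$$

*Proof.* Put
$$\Delta=M/L,\qquad\alpha=\Lambda^{-7},\qquad s=L/\Lambda^3,\qquad n=\lceil8/\alpha\rceil,\qquad W(x)=w(x/L).$$
Then (4.1) reads $\langle F(j)-W(j)\rangle\le\Delta$. Since $\lambda n^3\to0$, Lemma 2 applies. In case (B), put $\tilde v=v-W$. As $W'=o(1/L)$, for every realization of $w$ we have
$$|\tilde v'|\le2\gamma\ \text{ on }I_0,\qquad|\tilde v'|\ge\gamma/4\ \text{ on }I.\tag{4.2}$$

*Step 1: slow crossings.* Suppose (B) holds with $2q\gamma\le\Delta$. Since $2b>1$ and $W=o(1)$, the oscillation of $\tilde v$ on $I_0$ is at least $\max(1,c_*\gamma L/4)$. Apply Lemma 1 to $\tilde v$ on $I_0$, with derivative bound $2\gamma$. It gives at least $c_*M/32$ solutions of (4.1), with certainty.

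*Step 2: a well-spread set of near misses.* In the remaining cases, call $j$ a *hit* if $\langle F(j)-W(j)\rangle\le\Delta/20$. We claim that there are a nonrandom set $S$ of integers in $I_0$, and a number $r_0\ge1$, such that:

1. $|S|\ge cL/n$, and $\langle F(j)\rangle\le2/n$ for $j\in S$;
2. every interval of length $r\ge r_0$ contains at most $Cr/n$ members of $S$;
3. two distinct members of $S$ at most $r_0$ apart are never both hits.

In case (A), take the given set $S$ and $r_0=n$.

In case (B) with $2q\gamma>\Delta$, take
$$S=\{j\in I\cap\mathbb Z:\langle F(j)\rangle\le2/n\},\qquad r_0=1/(4q\gamma)\ge n/4.$$
The oscillation of $v$ on $I$ is at least $c_*\gamma L/2\ge c_*M/(4q)\ge1/q$. Lemma 1, with tolerance $2/n$, gives property 1.

For property 2, note that each $j\in S$ has $|v(j)-m/q|\le2/n$ for an integer $m\equiv-pj\pmod q$. In an interval of length $r\ge r_0$, the number of values of $m$ that occur is at most $q\gamma r+5\le21q\gamma r$. Each value confines $j$ to one residue class modulo $q$ and to an interval of length $8/(n\gamma)$. It therefore accounts for at most $9/(nq\gamma)$ integers. The product of these two bounds is $189r/n$.

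For property 3, let $j,j'\in S$ with $0<|j-j'|\le r_0$. If both were hits, then
$$\big\langle p(j-j')/q+\tilde v(j)-\tilde v(j')\big\rangle\le\Delta/10.\tag{4.3}$$
By (4.2), $|\tilde v(j)-\tilde v(j')|\le1/(2q)$. If $q$ does not divide $j-j'$, the left side of (4.3) is at least $1/(2q)\ge1/(2n)>\Delta$. If $q$ divides $j-j'$, the left side equals $|\tilde v(j)-\tilde v(j')|\ge q\gamma/4>\Delta/8$. Both cases contradict (4.3).

*Step 3: second moments.* For $j\in S$, let $e_j$ be $F(j)$ minus its nearest integer, so that $|e_j|\le\alpha/4$. Since $|W|\le5\alpha/4$, the integer $j$ is a hit exactly when $|W(j)-e_j|\le\Delta/20$.

Given the $V_i$, the variable $W(j)/\alpha$ is a convex combination of two of the $U_i$, shifted by at most $\frac14$. Such a combination has a density that is concave on $[-1,1]$ and at least $\frac12$ at zero, hence at least $\frac18$ on $[-\frac34,\frac34]$. Therefore
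$$\Pr(j\text{ is a hit})\ge c\Delta/\alpha.\tag{4.4}$$

Let $S_i=\{j\in S:-\frac12\le j/s-i<\frac12\}$, and let $N_i$ count the hits in $S_i$. Condition on all variables except $(U_i,V_i)$, whose joint density is 1 on its support. A hit at $j\in S_i$ confines $U_i+V_i(j/s-i)$ to an interval of length $C\Delta/\alpha$. Hence, for distinct $j,j'\in S_i$,
$$\Pr(j\text{ and }j'\text{ are hits})\le\frac{C\Delta^2s}{\alpha^2|j-j'|}.\tag{4.5}$$

By property 3, only pairs with $r_0<|j-j'|\le s$ contribute. For fixed $j$, property 2 applied to dyadic ranges shows that the sum of $|j-j'|^{-1}$ over these $j'$ is at most $C\Lambda/n$. From (4.4), (4.5) and $\alpha n\ge8$,
$$EN_i^2\le EN_i+C|S_i|\frac{\Delta^2s\Lambda}{\alpha^2n}\le(1+C\Delta s\Lambda)\,EN_i\le C\,EN_i,$$
because $\Delta s\Lambda=M/\Lambda^2\le1$. The Cauchy–Schwarz inequality now gives
$$\Pr(N_i>0)\ge c\,EN_i\ge c\Delta|S_i|/\alpha.$$

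By property 1, these probabilities sum to at least $c\Delta L/(n\alpha)\ge cM$. Some residue class of $i$ modulo 3 carries a third of the sum. Within that class the $N_i$ are independent, since $N_i$ involves only the variables indexed by $i-1$, $i$ and $i+1$. Chernoff's inequality completes the proof. ∎

*Completion of the proof of Theorem 2.* The map $\sqrt\nu\,(\Phi_h-\mathrm{id})$ is a function of $(x/h,y/h)$ with bounded first and second derivatives, and its norm is at most $\sup|u|$. This gives the bounds on strain, bending and displacement. It also shows that $\Phi_h$ is a diffeomorphism for large $\nu$.

Take $M=C\log\nu$. Apply the Proposition to $\sqrt\nu\,P(\cdot/\sqrt\nu)$, for every $P$ with coefficients in $\nu^{-2}\mathbb Z\cap[-K,K]$, and to every $I_0\subset[-\sqrt\nu,2\sqrt\nu]$ with integer left endpoint. Its hypotheses hold because $c\nu^\zeta\le L\le\sqrt\nu$ and the second derivatives are $O(\nu^{-1/2})$. There are at most $\nu^{2D+4}$ cases, so for large $C$ they all succeed with probability at least $1-\nu^{-1}$.

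On this event, rounding the coefficients gives the following for every admissible $P$. Each subinterval of $[-1,2]$ of length $(D+3)\ell=h/100$ contains at least $K\log\nu$ points $j/\sqrt\nu$ with
$$\big\langle\sqrt\nu\,P(j/\sqrt\nu)-u(j/L)\big\rangle\le2M/L.\tag{4.6}$$

It remains to find such a subinterval on which the ripple acts in the right direction. Use $h/100$ as the unit of length, so that each strip has length 100.

A graph $y=P(x)$ with $|P'|\le2$ changes height by at most 14 across two consecutive columns of bricks. The gaps in those two columns differ in height by at least 44. So the graph crosses one of the columns entirely inside a brick, and $\chi=1$ within $\frac14$ of that piece.

For a graph $x=P(y)$, note that the open unit neighborhoods of the bricks have height 96 and are at least 3 apart. If the graph meets one of them during its first unit of height, it leaves that neighborhood for the last time by height 97. During the next unit of height it travels at most $\sqrt5<3$, and so meets no other. In either event there is a piece of unit height on which, and within $\frac12$ of which, $\chi=0$.

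On the piece so found, each solution of (4.6) gives a lattice point within $2\nu^{-1/2}=o(h)$ of the graph. By (2.2), its image lies within $2M/(L\sqrt\nu)=C_2\log\nu/(\nu h)$ of the graph, measured along the relevant axis. ∎

*Proof of Remark 3.2.* Let $D=1$ and $w\equiv0$. Then $\lambda=4\pi^2b/L^2$, and Lemma 2 applies with $n=\lfloor cL^{2/3}\rfloor$. In both cases at least $cL/n$ integers in $I_0$ satisfy $\langle F(j)\rangle\le2/n$; in case (B), this follows from Lemma 1 on $I_0$. The brick argument shows that every straight strip as in Theorem 2, but of half-width $C\nu^{-1/2}L^{-2/3}$, contains at least $cL^{1/3}$ design points. This half-width is at most $h^2/2$ when $h\ge C\nu^{-5/16}$. So $(\mathrm C_{\rm des})$ holds for such $h$, and the argument for the upper bound in Section 4.4 applies. ∎

### 4.3. Proof of Theorem 3

There are $O(\nu^{D+2})$ strips of the form (2.3). By $(\mathrm C_{\rm err})$, the mean of $m$ errors exceeds $1/(10B)$ in modulus with probability at most $2e^{-cm}$. For large $K_1$, the mean error in every strip is therefore at most $1/(10B)$ in modulus, with probability at least $1-\nu^{-2}$. We work on this event, and call a probe *good* if its score is at least $1/(2B)$.

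*Every point of $\mathscr C$ is within $O(\nu^{-1})$ of the center of a good probe.* Interchanging the axes if necessary, suppose the slope at the point is at most 1 in modulus. Let $g$ describe the local arc. Take its Taylor polynomial at the nearest $x_0\in\nu^{-1}\mathbb Z$, and round the coefficients to obtain a probe $P$. Since $\nu^{-1}=o(h^\beta)$, we have $|g-P|<\delta$ along the probe. The two strips of each gate then lie on opposite sides of $\mathscr C$. Every contrast is at least $B^{-1}-(5B)^{-1}-O(h)$, so the probe is good.

*Every good probe lies within $O(h^\beta)$ of an arc of $\mathscr C$.* Suppose $\mathscr C$ missed the connected region
$$\{2kh\le x-x_0\le(2k+1)h,\quad|y-P(x)|\le2\delta\}.$$
Then $f$ would vary by $O(h)$ there, and the $k$th contrast would be at most $(5B)^{-1}+O(h)$. So $\mathscr C$ has a point in each of these $D+1$ regions.

The chord joining the first two of these points has slope at most 2 in modulus. Hence the local arc is a graph $y=g(x)$. Its Taylor polynomial at $x_0$ differs from $P$ by $O(h^\beta)$ at $D+1$ abscissae that are at least $h$ apart and within $O(h)$ of $x_0$. Lagrange interpolation gives
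$$\sup_{|x-x_0|\le(2D+2)h}|g(x)-P(x)|\le Ch^\beta,\qquad|g'(x_0)-P'(x_0)|\le Ch^{\beta-1}.\tag{4.7}$$

The first selected probe is good. If the $k$th is good, then by (4.7) the point $Q_k+h\omega_k$ is within $o(h)$ of $\mathscr C$. There is then a good candidate, and so the next selected probe is good.

By induction, with a suitable orientation of $\mathscr C$, there are parameters $s_k$ such that
$$Q_k=z(s_k)+O(h^\beta),\qquad\omega_k=z'(s_k)+o(1),\qquad h/2\le s_{k+1}-s_k\le3h/2.$$
If $k\ge10$ and $\|Q_k-Q_0\|\le2h$, then $s_k-s_0$ is at least $5h$ and is within $3h$ of a multiple of $l$. Hence $s_k-s_0\ge l-3h$. Conversely, the algorithm stops no later than the first $k$ with $s_k-s_0\ge l$, and so takes $O(h^{-1})$ steps.

The arc approximated in (4.7) extends at least $4h$ on each side of $z(s_k)$. These arcs cover $\mathscr C$, so $d_H(\widehat{\mathscr C},\mathscr C)\le Ch^\beta$. All candidates after the first step lie within $O(h)$ of $\mathscr C$. ∎

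### 4.4. Proof of Theorem 1

*Upper bound.* Choose $b\in(\frac12,\min(a,1))$, and put $h=C_3\max(h_0,h_1)$ with $C_3$ large.

Suppose $h\le\nu^{-1/(2\beta)}$. Apply Theorem 2 with $\zeta=\frac12-\frac1{\beta+1}$ and $K$ large, and fix a realization of $\Phi_h$ for which its conclusion holds. For large $C_3$, the strain is at most $\eta$ and the bending is at most $\tau$. Moreover,
$$\delta\ge h^\beta\ge C_3^{\beta+1}\log\nu/(\nu h).$$
So each strip (2.3) contains a strip of the kind in Theorem 2, and $(\mathrm C_{\rm des})$ holds.

Otherwise use the identity warp, and replace $h$ by $\nu^{-1/(2\beta)}$. Then $\delta\ge\nu^{-1/2}$, so each strip (2.3) contains at least $h\sqrt\nu-1$ lattice points. Since $\beta>1$, $(\mathrm C_{\rm des})$ holds again.

In both cases $h^\beta\le C\rho$. The loss is bounded, so Theorem 3 gives risk at most $C\rho$.

*Test curves for the lower bounds.* Fix a convex $C^\infty$ curve of diameter at most $\frac14$ that contains a segment of length $\frac1{10}$. Place it by a rigid motion so that the midpoint of the segment is within $\frac18$ of the origin. Let $\psi\ge0$ be smooth and supported in $(0,1)$, with maximum 1. Replace a piece of the segment, of length $r\le\frac1{20}$, by the outward bump $t\psi(x/r)$, where $t\le r^\beta$.

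For $B$ large, the indicators of the interiors of all these curves satisfy $(\mathrm C_{\rm rs})$. The curves with and without the bump are at Hausdorff distance at least $t$. If the bump lies in a region without design points, they give identical data. Hence an empty rectangle of length $r\le\frac1{20}$ and width $d$, centered within $\frac1{10}$ of the origin, forces
$$\text{minimax risk}\ \ge\ c\min(d,r^\beta).\tag{4.8}$$

If the displacement is at most $a\nu^{-1/2}$ with $a<\frac12$, the strip $a<y\sqrt\nu<1-a$ is empty. Then (4.8) proves the last assertion of the theorem.

*The bound $h_1^\beta$.* This is the usual many-hypotheses argument. As $\eta\le\frac12$, there are $O(\nu)$ design points in $\mathscr R$. Put $r=c'h_1$ and $t=r^\beta$. Some horizontal band of height $2t$, within $\frac1{10}$ of the origin, contains at most $C\nu t$ of these points. Place the segment in this band, so that bumps of height $t$ also lie in it. Consider $N=\lfloor1/(20r)\rfloor$ alternatives, each with one bump, on disjoint pieces of the segment.

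These curves are at least $ct$ from one another and from the original curve. Their average Kullback–Leibler divergence from the original model is at most
$$C\nu t/(\sigma^2N)\le C(c')^{\beta+1}\sigma^{-2}\log\nu.$$
For small $c'$ this is less than $\frac1{10}\log N$. By Fano's method, under this condition every test of the $N+1$ hypotheses has maximal error probability bounded away from zero [Tsybakov (2009), Theorem 2.5]. The risk is therefore at least $ch_1^\beta$.

*The bound $\min(\nu^{-1/2},h_0^\beta)$.* We may assume $h_0>h_1$. Put $p_0=\Phi^{-1}(0)$ and $r=c'\min(1,h_0)$, with $c'$ small, so that $r\sqrt\nu\to\infty$. We claim that some linear map $T$, with singular values in $[\frac12,2]$, satisfies
$$\|\Phi(p_0+p)-Tp\|\le\tfrac18\nu^{-1/2}\qquad\text{for }\|p\|\le r.\tag{4.9}$$

If $h_0=(\tau\sqrt\nu)^{-1/2}$, take $T$ to be the Jacobian matrix at $p_0$. The error is at most $\tau r^2/2$, which gives (4.9).

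If $h_0=(\eta\sqrt\nu)^{-1}$, then $\eta\to0$. Expressing inner products through squared distances gives
$$\Phi(p_0+p)\cdot\Phi(p_0+p')=p\cdot p'+O(\eta r^2)\qquad\text{for }\|p\|,\|p'\|\le r.$$
Let $G$ have columns $r^{-1}\Phi(p_0+(r,0))$ and $r^{-1}\Phi(p_0+(0,r))$. Then $G^{\mathsf T}G$ is within $O(\eta)$ of the identity, and $G^{\mathsf T}\Phi(p_0+p)=p+O(\eta r)$. Since $\eta r\le c'\nu^{-1/2}$, (4.9) holds with $T=(G^{\mathsf T})^{-1}$.

The affine map $p_0+p\mapsto Tp$ takes the lattice rows to parallel lines, with spacing between $\frac12\nu^{-1/2}$ and $2\nu^{-1/2}$. Every design point within $r/2$ of the origin comes from a lattice point within $r$ of $p_0$. By (4.9), it lies within $\frac18\nu^{-1/2}$ of one of these lines. So there is an empty open rectangle of length $r/2$ and width $\frac14\nu^{-1/2}$, centered within $2\nu^{-1/2}$ of the origin.

By (4.8), the risk is at least $c\min(\nu^{-1/2},h_0^\beta)$. Together with the bound $ch_1^\beta$, this gives $R_\nu(\eta,\tau)\ge c\rho$. ∎

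The Corollary follows by comparing the terms in the definition of $\rho$.
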